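# Resistant estimation between the Poisson and Gamma models with unknown dispersion and missing small responses: a threshold at variance power 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gamma regression, the bounded-deviance estimating equation stays unbiased when the shape parameter varies with the covariates and very small responses are missing not at random. We ask how far this resistance extends towards the Poisson model, along the Tweedie family with variance power $\xi\in(1,2)$. The covariates are bounded, and the dispersion is an unknown measurable function of them with values in a compact interval. Responses below a known positive level, smaller than every mean, may be missing by any mechanism, and a fraction $\epsilon$ of the data are outliers. The local minimax error for the regression parameter changes at $\xi=3/2$. Above $3/2$ it has order $n^{-1/2}+\epsilon$, provided the dispersion range avoids a discrete exceptional set, as it does when the dispersions are small. At $3/2$ its exact order is $n^{-1/2}+\epsilon\log^{1/4}(1/\epsilon)$. Below $3/2$ it is of larger order than $n^{-1/2}+\epsilon$, and no estimator is uniformly root-$n$ consistent even without outliers.

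*AMS subject classifications:* 62F35, 62J12, 62C20

*Keywords:* Fisher-consistency; Minimax lower bounds; Missing data; Robust estimation; Tweedie models

## 1. Introduction

Robust estimators for generalized linear models usually bound a residual or a deviance and then subtract a term that restores Fisher-consistency, as in Künsch et al. [15] and Cantoni and Ronchetti [8]. This term is an expectation under the model, so it requires the dispersion of each response to be specified or estimated, see [2].

The Gamma model is an exception. Bianco, García Ben and Yohai [5] showed that a bounded function of its deviance needs no correction, and Bianco, Boente and Rodrigues [4] adapted this estimator to responses missing at random. For a fixed tuning constant, its score is a bounded function of the ratio between the response and its mean. The score has expectation zero for every shape parameter, and it vanishes near zero. The estimating equation therefore remains unbiased if the shape depends arbitrarily on the covariates, or if very small responses are lost by a nonignorable mechanism. The Poisson estimator of [4], in contrast, has a correction term computed with the dispersion fixed at one.

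The Tweedie models with variance proportional to $\mu^\xi$, $1<\xi<2$, join these two cases [12]. They are standard for insurance claims, where the dispersion varies between policies [18] and amounts below a deductible go unreported. Kobayashi and Watanabe [13,14] studied when a divergence-based equation needs no correction. The exponential families they found are the normal, the Gamma and the inverse Gaussian. We know of no published score with the above properties for $1<\xi<2$, and of no lower bound for the corresponding estimation problem.

We show that the local minimax behaviour changes at $\xi=3/2$. For $\xi>3/2$ we construct a bounded redescending score with all the above properties. It attains the rate $n^{-1/2}+\epsilon$ on every dispersion range where its slope does not vanish, which includes all ranges of small dispersions. At $\xi=3/2$ every estimator loses a factor $\log^{1/4}(1/\epsilon)$ in the contamination term, and this factor is attained. For $\xi<3/2$, censoring at any positive level rules out uniform root-$n$ consistency. The lower bounds hold for all estimators and treat the dispersion as an unknown measurable function of the covariates.

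Several general devices are borrowed. The link between estimating functions and mixture tangent spaces is in [1,6], and the passage from mixtures to unknown functions follows Robins and Ritov [17]. We also use the two-point bound for contamination [9] and a dual construction of least favourable mixtures, as in [16].

Section 2 describes the model, the scores and the estimator. Section 3 gives the minimax rates, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. Robust inference

### 2.1. The model

Fix $\xi\in(1,2)$ and put
$$a=\frac{2-\xi}{\xi-1},\qquad \alpha=1+a,\qquad \gamma=\frac a\alpha .$$
Thus $\xi>3/2$ means $a<1$. For $t>0$, let $F_t$ be the law of $u=G_{aN}/(at)$. Here $N$ is Poisson with mean $t$, $G_c$ is an independent Gamma variable with shape $c$ and unit scale, and $G_0=0$. We write $\mathbb E_t$ for expectation under $F_t$.

The variable $u$ has mean $1$ and variance $1/(\gamma t)$, and $\mu u$ is Tweedie with mean $\mu$ and power $\xi$. So $\gamma t$ plays the role of the Gamma shape, and large $t$ means small dispersion. The law $F_t$ has mass $e^{-t}$ at zero and density
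$$f_t(u)=\frac{e^{-t(1+au)}}{u}\,W(tu^\gamma),\qquad W(z)=\sum_{j\ge1}\frac{a^{aj}z^{\alpha j}}{j!\,\Gamma(aj)},\qquad u>0. \tag{1}$$
Its deviance is proportional to $d(u)=1+au-\alpha u^\gamma\ge0$.

The regression model is
$$y=\exp(\mathbf x^{T}\boldsymbol\beta)\,u,\qquad u\mid\mathbf x\sim F_{t(\mathbf x)}, \tag{2}$$
where $t(\cdot)$ is an unknown measurable function with values in $\mathcal T=[t_1,t_2]$, $0<t_1<t_2$. Let $\delta=1$ when $y$ is observed and $\delta=0$ otherwise. We require missingness at random only above a known level $y_*>0$:
$$P(\delta=1\mid y,\mathbf x)=p(\mathbf x)\ \text{ if } y>y_*,\qquad P(\delta=1\mid y,\mathbf x)=q(y,\mathbf x)\ \text{ if } y\le y_*. \tag{3}$$
The function $q$ is unknown and arbitrary. The sample consists of $n$ independent draws from $(1-\epsilon)P+\epsilon Q$, where $P$ is the law of $(\delta y,\mathbf x,\delta)$ and $Q$ is arbitrary.

### 2.2. Dispersion-free scores

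Call $\psi:[0,\infty)\to\mathbb R$ *dispersion-free* if $\mathbb E_t\psi(u)=0$ for all $t>0$. This is the conditional Fisher-consistency of [15], imposed at every dispersion at once. The *slope* of a function $\psi$ is
$$A_\psi(t)=\frac{\partial}{\partial\theta}\,\mathbb E_t\psi(e^\theta u)\Big|_{\theta=0}.$$

**Theorem 2.1.** *Let $0<u_0<1$.*

*(a) If $3/2<\xi<2$, there is a continuous dispersion-free $\psi$ that vanishes on $[0,u_0]$ and is $O(u^{-a-1/2})$ at infinity. Its slope is analytic on $(0,\infty)$ and tends to $\gamma$ as $t\to\infty$.*

*(b) If $\xi=3/2$, there is a continuous dispersion-free $\psi$ that vanishes on $[0,u_0]$, satisfies $|\psi(u)|\le Cu^{1/4}$, and has $A_\psi(t)>0$ for all $t$.*

**Remark 2.1.** In (a), the loss $\rho(y,v)=\int_1^{y\exp(-v)}\psi(u)\,du/u$ is bounded. It can be used in the simplified estimator of [4] without a correction term. The score is obtained from a Volterra equation, and we claim only that it identifies the mean locally.

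The next theorem shows that the construction cannot be continued.

**Theorem 2.2.**

*(a) Let $\xi=3/2$ and $t_1<t_0<t_2$. There is a constant $C$ such that, for all $0<\eta\le1/2$ and all measurable $\psi$ with $|\psi|\le1$ and $\sup_{t\in\mathcal T}|\mathbb E_t\psi|\le\eta$,*
$$|A_\psi(t_0)|\le C\{\log(1/\eta)\}^{-1/4}.$$

*(b) Let $1<\xi<3/2$, and let $\psi$ be measurable and vanish on $[0,u_*]$ for some $u_*>0$. Suppose that, for almost every $t\in\mathcal T$, $\psi$ is $F_t$-integrable and $\mathbb E_t\psi$ equals one and the same constant. Then $\psi=0$ almost everywhere.*

Part (b) does not assume that $\psi$ is bounded.

### 2.3. The estimator

Let the parameter set $\Theta$ be a closed ball, and let $L$ bound the norm of the uncontaminated covariates. For $\xi\ge3/2$, take $\psi$ from Theorem 2.1 and let $\psi_M$ be $\psi$ clipped at $\pm M$. When $\xi>3/2$, set $M=\sup|\psi|$. When $\xi=3/2$, set $M=C_0\log^{1/4}(1/\epsilon)$ with $C_0$ large, and $M=\infty$ if $\epsilon=0$. Define
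$$S_n(\mathbf b)=\frac1n\sum_{i=1}^n\delta_i\,\psi_M\big(y_ie^{-\mathbf x_i^T\mathbf b}\big)\,\mathbf x_i\,I_{\{\|\mathbf x_i\|\le L\}}. \tag{4}$$
The estimator $\widehat{\boldsymbol\beta}$ minimizes $\|S_n(\mathbf b)\|$ over a maximal $n^{-1/2}$-separated subset $\Theta_n$ of $\Theta$. It estimates neither the dispersion nor the missingness probabilities.

## 3. Minimax results

Let $\Theta\subset\mathbb R^k$ have centre $\boldsymbol\beta_0$ and radius $r$. We assume the following.

**A1.** The law of $\mathbf x$ is fixed and has no atoms, $\|\mathbf x\|\le L$, and $\mathbb E\,\mathbf x\mathbf x^T$ is nonsingular.

**A2.** The function $p$ is fixed and $\inf p>0$.

**A3.** For some $u_0<1$, $\ 0<y_*<u_0\inf\exp(\mathbf x^T\boldsymbol\beta_0)$, where the infimum is over the support of $\mathbf x$.

The local minimax risk is
$$R(n,\epsilon)=\inf_{\widetilde{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\Theta,\ t(\cdot),\ q,\ Q}\ \mathbb E\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|.$$
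The infimum is over all estimators, which may use $\epsilon$, $p$ and the law of $\mathbf x$. For $\xi>3/2$, let $\mathcal Z$ be the zero set of the slope in Theorem 2.1(a). It depends only on $\xi$ and $u_0$, is bounded, and can accumulate only at zero.

**Theorem 3.1.** *Assume (2), (3) and **A1**–**A3**, and let $r>0$ be sufficiently small. The orders in (a) and (b) hold uniformly over all large $n$ and all small $\epsilon\ge0$.*

*(a) If $3/2<\xi<2$ and $\mathcal T\cap\mathcal Z=\emptyset$, in particular if $t_1$ is large enough, then*
$$R(n,\epsilon)\asymp n^{-1/2}+\epsilon .$$

*(b) If $\xi=3/2$, then for every $\mathcal T$,*
$$R(n,\epsilon)\asymp n^{-1/2}+\epsilon\log^{1/4}(1/\epsilon),$$
*where the last term is zero at $\epsilon=0$. The lower bound of order $\epsilon\log^{1/4}(1/\epsilon)$ holds even when no response is missing.*

*(c) If $1<\xi<3/2$, then for every $\mathcal T$,*
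$$\frac{R(n,\epsilon)}{n^{-1/2}+\epsilon}\longrightarrow\infty\qquad\text{as } n\to\infty,\ \epsilon\to0.$$
*In particular, $\sqrt n\,R(n,0)\to\infty$.*

*The estimator of Section 2.3 attains the rates in (a) and (b).*

**Remark 3.1.** The lower bound in (c) uses only $q\equiv0$, that is, censoring at the known level $y_*$, and it allows $p\equiv1$. With complete data and no outliers, the score $u-1$ gives root-$n$ consistency for every $\xi$. Thus, below $3/2$, an arbitrarily low detection limit destroys a rate that is otherwise available.

**Remark 3.2.** The three regimes occur on the same interval $\mathcal T$ once $t_1$ is large enough for the power considered in (a). The distinction therefore persists at small dispersions, where all these responses are close to normal.

**Remark 3.3.** The threshold has an analytic source. The function $W$ has no zeros in the sector $|\arg z|<\pi/\alpha$, and this sector contains the imaginary axis exactly when $\xi>3/2$. The Volterra equation for the score is then stable. At $\xi=3/2$ the zeros lie on the imaginary axis, and the scores are series of Bessel functions.

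## 4. Concluding remarks

In the local setting of Section 3, the resistance of the Gamma estimator of [4] extends to variance powers in $(3/2,2)$, subject to the condition $\mathcal T\cap\mathcal Z=\emptyset$. No estimator extends it to the powers in $(1,3/2]$. The lower bounds rely on an unrestricted dispersion function, and say nothing about constant or parametrically modelled dispersions.

Three questions are left open. We do not know whether the score can always be chosen so that $\mathcal Z$ is empty. We have not determined the exact rate in Theorem 3.1(c). Finally, for $\xi<3/2$ we have not excluded bounded dispersion-free scores that do not vanish near zero. This is why (c), unlike the contamination bound in (b), needs the small responses to be missing.

## Appendix

Constants $C,c>0$ may change from line to line. For measures, $\|\cdot\|$ is the total variation norm.

Let $\phi(a,\alpha;X)=\sum_{j\ge0}X^j/\{j!\,\Gamma(aj+\alpha)\}$ be Wright's function, so that $W(z)=a^\alpha z^\alpha\phi(a,\alpha;a^az^\alpha)$. We use two published facts.

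- **(W1)** All zeros of $\phi(a,\alpha;\cdot)$ are real and negative [3, Theorem 1]. Hence $W$ has no zero in $|\arg z|<\pi/\alpha$.
- **(W2)** As $z\to\infty$, uniformly in closed subsectors of $|\arg z|<\pi/\alpha$, we have $W(z)=c_0z^{1/2}e^{\alpha z}\{1+O(1/z)\}$ with $c_0=(\gamma/2\pi)^{1/2}$ [20].

By (1), $\mathbb E_t\psi(e^\theta u)$ is real analytic in $(t,\theta)$ whenever $\psi$ has polynomial growth. Also, the law $F_t^\theta$ of $e^\theta u$ is twice continuously differentiable in $\theta$ in total variation, uniformly for $t\in\mathcal T$.

### Proof of Theorem 2.1(a)

Since $a<1$, we can fix $\omega\in(\pi/2,\pi/\alpha)$. Put $\Sigma=\{z\ne0:|\arg z|\le\omega\}$, $m=\alpha-1/2$ and $B(z)=z^{-\alpha}e^{-\alpha z}W(z)$. Then
$$f_t(u)=t^\alpha u^{a-1}e^{-td(u)}B(tu^\gamma).$$
By (W1), (W2) and Cauchy's estimates in a slightly wider sector, on $\Sigma$ we have
$$|B(z)|\asymp(1+|z|)^{-m},\qquad \Big|\frac{z^mB(z)}{c_0}-1\Big|\le\frac C{1+|z|},\qquad \Big|\frac{zB'(z)}{B(z)}\Big|\le C\min(1,|z|). \tag{5}$$
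If $D$ is analytic on $\Sigma$ and $|D(s)|\le C_1/(1+|s|)$, Cauchy's formula shows that $D$ is the Laplace transform of
$$\check D(v)=\frac1{2\pi i}\int_{\partial\Sigma}e^{sv}D(s)\,ds,\qquad\text{with}\quad|\check D(v)|\le CC_1\log(1+1/v). \tag{6}$$
The contour is oriented upwards. Adding a constant to $D$ does not change this integral.

*Step 1. Construction.* The function $d$ decreases from $1$ to $0$ on $[0,1]$ and increases to infinity on $[1,\infty)$. Let $u_-(v)$ and $u_+(v)$ be the two inverse branches, and put $\ell_\pm=u_\pm^\gamma$. We look for
$$\psi(u)=u^{1-a}|d'(u)|\,g_\pm(d(u)),$$
where the sign is that of $u-1$. Choose a continuous $g_-$ with $g_-(0)=-1$ that vanishes on $[d(u_0),\infty)$. Only values $\ell_\pm\ge u_0^\gamma$ then occur. The equation $\mathbb E_t\psi=0$ becomes
$$\sum_\pm\int_0^\infty e^{-tv}B(t\ell_\pm(v))\,g_\pm(v)\,dv=0. \tag{7}$$

Let $K_\ell$ be the inverse transform (6) of $s\mapsto(s\ell)^mB(s\ell)/c_0-1$, and put $\chi_\pm=\ell_\pm^{-m}g_\pm$. After multiplication by $t^m/c_0$, (7) is the Laplace transform of
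$$\sum_\pm\Big\{\chi_\pm(v)+\int_0^vK_{\ell_\pm(v')}(v-v')\chi_\pm(v')\,dv'\Big\}=0 .$$
By (5) and (6), $|K_\ell(v)|\le C\log(1+1/v)$ uniformly in $\ell\ge u_0^\gamma$. For large $\sigma$, the integral operator acting on $\chi_+$ is thus a contraction for the norm $\sup_ve^{-\sigma v}|\chi(v)|$. We obtain a real continuous $g_+$ of at most exponential growth, with $g_+(0)=1$, such that (7) holds for all large $t$.

*Step 2. Decay.* Fix $\lambda>0$. By (5),
$$B(s\ell)/B(s\lambda)-(\lambda/\ell)^m=O\{1/(1+|s|)\}$$
on $\Sigma$, uniformly in $\ell\ge u_0^\gamma$. Divide (7) by $B(t\lambda)$ and invert the Laplace transform. All the functions involved are continuous, so for every $v$,
$$\sum_\pm\Big\{\Big(\frac{\lambda}{\ell_\pm(v)}\Big)^mg_\pm(v)+\int_0^v\kappa_{\ell_\pm(v'),\lambda}(v-v')\,g_\pm(v')\,dv'\Big\}=0, \tag{8}$$
where
$$\kappa_{\rho\lambda,\lambda}(h)=\frac1{2\pi i\lambda}\int_{\partial\Sigma}e^{zh/\lambda}\Big\{\frac{B(\rho z)}{B(z)}-1\Big\}dz .$$
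Since (8) holds for all pairs $(v,\lambda)$, we may take $v\ge2$ and $\lambda=\ell_+(v)\asymp v^\gamma$. Write $h=v-v'$ and $\rho=\ell_\pm(v')/\lambda\le1$.

If $v'\ge v/2$, only the plus sign contributes. Then $\rho\ge c$ and $1-\rho\le Ch/v$. By (5), $|B(\rho z)/B(z)-1|\le C(1-\rho)\min(1,|z|)$, so the kernel is at most $Cv^{-1}\min(1,\lambda/h)$.

If $v'<v/2$, we use instead $|B(\rho z)/B(z)-1|\le C|z|(1+|z|)^m$. Since $h/\lambda\ge c$, the kernel is at most $C\lambda/v^2$.

Therefore (8) gives
$$|g_+(v)|\le Cv^{\gamma-1}\log v\sup_{[v/2,v]}|g_+|+Cv^{\gamma-2}\Big(1+\int_0^{v/2}|g_+|\Big).$$
Put $N(v)=\sup_{v'\le v}(1+v')^{3/2}|g_+(v')|$. As $\gamma<1/2$, we get $(1+v)^{3/2}|g_+(v)|\le\{1+N(v)\}/2$ for all large $v$. Hence $N$ is bounded and $\psi(u)=O(u^{-a-1/2})$. By analyticity, $\mathbb E_t\psi=0$ for all $t>0$.

*Step 3. The slope.* Differentiating (1) gives
$$-(uf_t)'+\gamma t\,\partial_tf_t=\gamma t(u-1)f_t .$$
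Since $\psi$ is dispersion-free, $A_\psi(t)=\gamma t\,\mathbb E_t\{(u-1)\psi(u)\}$. The ratio $\psi(u)/(u-1)$ is bounded and tends to $d''(1)=\gamma$ as $u\to1$. The variables $(\gamma t)^{1/2}(u-1)$ have unit variance and bounded fourth moments for $t\ge1$. So $A_\psi(t)\to\gamma$. □

### Proof of Theorem 2.1(b)

Here $a=1$. Define
$$U(s,y)=e^{-y/s}\sum_{j\ge0}\frac{(y/s)^j}{j!}\,\mathbb E\psi(sG_j). \tag{9}$$
This is the semigroup of Feller's branching diffusion [10], and $U_s=yU_{yy}$. Moreover $\mathbb E_t\psi(e^\theta u)=U(e^\theta/t,e^\theta)$, so
$$\mathbb E_t\psi=U(1/t,1),\qquad A_\psi(t)=(sU_s+U_y)(1/t,1). \tag{10}$$

Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_1$. Put $\lambda_l=j_l^2/4$ and $e_l(y)=\sqrt y\,J_1(j_l\sqrt y)$. We use the following standard facts [19].

- We have $ye_l''=-\lambda_le_l$ and $e_l(0)=e_l(1)=0$.
- The $e_l$ form an orthogonal basis of $L^2((0,1),dy/y)$, with squared norms of order $1/j_l$.
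- We have $|e_l(y)|\le Cj_l^{-1/2}y^{1/4}$, $j_1>3$ and $j_{l+1}-j_l>3$.
- For $\psi=e_l$, Weber's second exponential integral gives $U(s,y)=e^{-\lambda_ls}e_l(y)$.

Take a smooth nonzero $g\le0$ with compact support in $(u_0,1)$, and expand it as $\sum c_le_l$. Repeated integration by parts shows that the $c_l$ decrease faster than any power. The same series therefore defines a continuous $\psi$ on $[0,\infty)$, equal to $g$ on $[0,1]$, with $|\psi(u)|\le Cu^{1/4}$.

For this $\psi$, $U=\sum c_le^{-\lambda_ls}e_l$ vanishes at $y=0$ and $y=1$. So $\psi$ is dispersion-free. By the strong maximum principle, $U<0$ for $s>0$ and $0<y<1$. Hopf's boundary lemma then gives $A_\psi(t)=U_y(1/t,1)>0$. □

### Proof of Theorem 2.2(a)

Keep the preceding notation. Put $s_1=1/t_2$, $s_2=1/t_1$ and $s_0=1/t_0$, and fix $s'\in(s_1,s_0)$. All constants below are uniform in $\psi$.

The function $\mathbb E\psi(sG_j)$ extends analytically to $\operatorname{Re}s>0$, with modulus at most $(|s|/\operatorname{Re}s)^j$. Hence $U$ is analytic and locally bounded on $\{\operatorname{Re}s>0\}\times\mathbb C$. In particular $|A_\psi(t_0)|\le C$, so we may assume that $\eta$ is small.

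*Step 1. Comparison with a Bessel series.* Put $c_1=\psi(0)$ and $c_2=U(s_1,1)$, so that $|c_2|\le\eta$. The smooth function $U(s_1,y)-c_1(1-y)-c_2y$ vanishes at $0$ and $1$. Expand it on $[0,1]$ as $\sum b_le_l$. Two integrations by parts give $\sum\lambda_l^2b_l^2/j_l\le C$, so the series converges uniformly there. Define
$$H(s,y)=c_1(1-y)+c_2y+\sum_lb_le^{-\lambda_l(s-s_1)}e_l(y),\qquad Z=U-H .$$
Then $Z$ is analytic and locally bounded on $\{\operatorname{Re}s>s_1\}\times\mathbb C$, and $Z_s=yZ_{yy}$. It vanishes for $y=0$, and for $s=s_1$, $y\in[0,1]$. Also $|Z(s,1)|\le2\eta$ on $[s_1,s_2]$. The maximum principle gives $|Z|\le2\eta$ on $[s_1,s_2]\times[0,1]$.

Apply the two-constants theorem first in $y$ and then in $s$. For some $\vartheta>0$, the function $z(s)=Z_y(s,0)$ is $O(\eta^\vartheta)$ in a fixed complex neighbourhood of $[s',s_0]$. The differential equation determines the Taylor series of $Z$ in $y$:
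$$Z(s,y)=\sum_{j\ge0}\frac{z^{(j)}(s)\,y^{j+1}}{j!\,(j+1)!}.$$
By Cauchy's estimates, for $s$ in a smaller neighbourhood and all complex $y$,
$$|Z(s,y)|\le C\eta^\vartheta e^{C|y|}. \tag{11}$$
Take $\varrho^2=c\log(1/\eta)$ with $c$ small. Since $|U|\le1$ at real positive arguments, (11) shows that $|H(s',v^2)|\le C$ for $0\le v\le\varrho$.

*Step 2. The coefficients are small.* Put $b_l'=b_le^{-\lambda_l(s'-s_1)}$, so that $\sum|b_l'|\le C$. The series in $H(s',v^2)$ is $O(v^{1/2})$. Taking $v=\varrho$ gives $|c_1|\le C\varrho^{-3/2}$.

Now use $J_1(x)=(2/\pi x)^{1/2}\cos(x-3\pi/4)+O(x^{-3/2})$ and divide by $v^{1/2}$. For $\varrho/2\le v\le\varrho$,
$$\sum_lb_l'\Big(\frac2{\pi j_l}\Big)^{1/2}\cos(j_lv-3\pi/4)=c_1v^{3/2}+O(\varrho^{-1/2}).$$
Multiply by one of the cosines and average over $[\varrho/2,\varrho]$. The cross terms contribute $O(1/\varrho)$ because the frequencies are separated. So does the term $c_1v^{3/2}$, by integration by parts. Thus $|b_l'|\le Cj_l^{1/2}\varrho^{-1/2}$ for every $l$.

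Finally, (10) and (11) give
$$A_\psi(t_0)=c_2-c_1+\sum_lb_l'e^{-\lambda_l(s_0-s')}e_l'(1)+O(\eta^\vartheta)=O(\varrho^{-1/2}),$$
because $|e_l'(1)|\le j_l$. □

### Proof of Theorem 2.2(b)

Now $\alpha>2$. Put $\varphi=\pi-2\pi/\alpha\in(0,\pi)$.

*Step 1. Splitting $W$.* For $\operatorname{Re}z>0$, let
$$K(z)=\int_0^\infty e^{-z(ar+r^{-a})}\,dr=e^{-\alpha z}\int_0^\infty e^{-zx}h(x)\,dx. \tag{12}$$
Here $h=r_+'-r_-'$, where $r_-(x)<1<r_+(x)$ solve $ar+r^{-a}=\alpha+x$. The minimum at $r=1$ is nondegenerate. So $h(x)=x^{-1/2}h_0(x)$, with $h_0$ analytic near zero and $h_0(0)>0$.

For $b>0$, let $\rho_b(X)$ be the solution of $\rho(1-\rho)^b=X$ that vanishes at zero. Its Lagrange series has nonnegative coefficients. It converges for $|X|<b^b/(1+b)^{1+b}$, and $|\rho_b|<1/(1+b)$ there. With $\zeta=\alpha+x$,
$$r_+=\frac\zeta a\big\{1-\rho_a(a^a\zeta^{-\alpha})\big\},\qquad r_-=\zeta^{-1/a}\big\{1-\rho_{1/a}(a\zeta^{-\alpha/a})\big\}^{-1/a}.$$
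Both series converge for $|\zeta|>\alpha$. Hence $h$ is analytic on $\operatorname{Re}x>0$, with polynomial growth at infinity in closed subsectors. Rotating the second integral in (12) continues $K$ to $|\arg z|<\pi$ and gives
$$|K(z)|\le C|e^{-\alpha z}|\qquad\text{for }|z|\ge1,\ |\arg z|\le\pi-\pi/\alpha. \tag{13}$$

We claim that
$$W(z)=\frac{az}{2\pi i}\big\{e^{i\varphi}K(e^{i\varphi}z)+K(e^{-i\pi}z)\big\},\qquad 0<\arg z<2\pi/\alpha. \tag{14}$$
To prove this, let $V(X)=\int_0^\infty\exp(-r-Xr^{-a})\,dr$, so that $V(a^az^\alpha)=azK(z)$. The function $V$ is continued in $\arg X$ by letting the path leave zero in the direction $(\arg X)/a$.

Take $\arg z=\pi/\alpha$ and $X=a^a|z|^\alpha$. Hankel's formula for $1/\Gamma$ gives $2\pi i\,W(z)=I_+-I_-$. Here $I_\pm$ is the integral of $\exp(\zeta-X\zeta^{-a})$ along $[0,1]$, then along the unit circle to $e^{\pm i\pi}$, and then to $\infty e^{\pm i\pi}$. The substitution $\zeta=re^{\pm i\pi}$ gives $I_\pm=-V(Xe^{\mp i\pi a})$. This is (14) on the ray $\arg z=\pi/\alpha$, and analytic continuation proves the claim.

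*Step 2. Each half of the transform vanishes.* Let $c_*$ be the constant value of $\mathbb E_t\psi$, and put $\chi(u)=u^{\gamma-1}\psi(u)$. Choose $t'<t_2$ such that $\psi$ is $F_{t'}$-integrable. Then $\int e^{-at'u}|\chi(u)|\,du<\infty$. By (1) and the identity theorem,
$$\int e^{-asu}W(su^\gamma)\psi(u)\,\frac{du}u=c_*e^s,\qquad\operatorname{Re}s>t'.$$
On a half-plane $\operatorname{Re}s\ge\sigma$, with $\sigma$ large, define
$$\Phi(s)=\begin{cases}\displaystyle e^{i\varphi}\int e^{-asu}K(e^{i\varphi}su^\gamma)\chi(u)\,du,&\arg s<2\pi/\alpha,\\[2mm]\displaystyle\frac{2\pi i\,c_*e^s}{as}-\int e^{-asu}K(e^{-i\pi}su^\gamma)\chi(u)\,du,&\arg s>0.\end{cases}$$
By (14), the two expressions agree where both apply. So $\Phi$ is analytic on the half-plane. We bound it with (13) in three ranges.

- For $\arg s\ge\pi/\alpha$, the second expression and $d\ge0$ give $|\Phi(s)|\le Ce^{\operatorname{Re}s}$.
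- For $-\pi/2+\pi/\alpha\le\arg s\le\pi/\alpha$, we have $\operatorname{Re}s\ge c|s|$. The first expression gives $|\Phi(s)|\le Ce^{C|s|}$.
- For $\arg s\le-\pi/2+\pi/\alpha$, the argument of $e^{i\varphi}s$ lies in $[\pi/2-2\pi/\alpha,\ \pi/2-\pi/\alpha]$. This interval is inside $(-\pi/2,\pi/2)$ because $\alpha>2$. Since $\chi$ vanishes on $[0,u_*]$, we get $|\Phi(s)|\le Ce^{-c|s|}$.

Thus $\Phi$ has exponential type in the half-plane, is bounded on its boundary, and decays exponentially along half of that boundary. A nonzero function of exponential type that is bounded on the boundary satisfies
$$\int\frac{\log|\Phi(\sigma+iv)|}{1+v^2}\,dv>-\infty,$$
see [7, Chapter 6]. Hence $\Phi\equiv0$.

*Step 3. Inversion.* Suppose that $\chi$ is not zero almost everywhere, and let $u_1>0$ be the left endpoint of its essential support. Put $D(u)=au+\alpha e^{i\varphi}u^\gamma$. For $\arg s=-\varphi/2$ and $|s|$ large, (12) gives
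$$0=\Phi(s)=\int\chi(u)u^{-\gamma}\int_{\Gamma_u}e^{-s\zeta}\,h\Big(\frac{\zeta-D(u)}{e^{i\varphi}u^\gamma}\Big)\,d\zeta\,du, \tag{15}$$
where $\Gamma_u$ is the ray from $D(u)$ in the direction $e^{i\varphi}$.

Choose $u_2>u_1$ close to $u_1$. For $u_1\le u<u_2$, replace $\Gamma_u$ by the arc $D([u,u_2])$ followed by $\Gamma_{u_2}$. This deformation is legitimate. Along the arc, the point at which $h$ is evaluated is small and has phase in $(-\varphi,0)$. It then moves horizontally to $+\infty$. So it stays where $h$ has been shown to be analytic.

Now (15) says that $\int e^{-s\zeta}\,\Lambda(d\zeta)=0$ for a complex measure $\Lambda$ carried by
$$S=D([u_1,u_2])\ \cup\ \{x_1+x_2e^{i\varphi}:x_1\ge au_2,\ x_2\ge\alpha u_2^\gamma\}.$$
This set is a wedge with an arc attached at its vertex, so its complement is connected.

Fix a large $s_0$ with $\arg s_0=-\varphi/2$. The measure $e^{-s_0\zeta}\Lambda(d\zeta)$ is finite. Integrating (15) along the ray beyond $s_0$, against $e^{(s-s_0)w}$, shows that the Cauchy transform of this measure vanishes at every $w$ with $\operatorname{Re}(e^{-i\varphi/2}w)<0$. The transform therefore vanishes on the whole complement of $S$. In particular it vanishes almost everywhere near each point of the open arc. Taking $\bar\partial$ shows that $\Lambda$ is zero on that arc. That is, for almost every $u'\in(u_1,u_2)$,
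$$\int_{u_1}^{u'}\chi(u)u^{-\gamma}\,h\Big(\frac{D(u')-D(u)}{e^{i\varphi}u^\gamma}\Big)\,du=0 .$$

Since $D'\ne0$, the kernel is $(u'-u)^{-1/2}$ times a smooth function that does not vanish on the diagonal. Such an Abel equation has only the zero integrable solution [11]. Indeed, a half-order integration followed by a differentiation turns it into a homogeneous Volterra equation of the second kind. So $\chi=0$ almost everywhere on $(u_1,u_2)$, which contradicts the choice of $u_1$. □

### Proof of the upper bounds in Theorem 3.1

Changing the sign of $\psi$ if necessary, we have $A_\psi>0$ on $\mathcal T$. By continuity, there is $\theta_0>0$ such that
$$c\le\partial_\theta\mathbb E_t\psi(e^\theta u)\le C\qquad\text{for }t\in\mathcal T,\ |\theta|\le\theta_0 .$$
Take $r$ so small that $2rL\le\theta_0$ and $y_*\le u_0\exp(\mathbf x^T\mathbf b)$ for all $\mathbf b\in\Theta$ and all $\mathbf x$ in the support.

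Generate the data by replacing each point of an uncontaminated sample by an outlier with probability $\epsilon$. Let $\bar S_n$ be the statistic (4) computed from the uncontaminated sample with the unclipped score. Responses below $y_*$ do not contribute to it, so its expectation is
$$S(\mathbf b)=\mathbb E\Big[p(\mathbf x)\,\mathbf x\ \mathbb E_{t(\mathbf x)}\psi\big(e^{\mathbf x^T(\boldsymbol\beta-\mathbf b)}u\big)\Big].$$
By **A1** and **A2**, $(\boldsymbol\beta-\mathbf b)^TS(\mathbf b)\ge c_1\|\mathbf b-\boldsymbol\beta\|^2$ for some $c_1>0$. Hence
$$c_1\|\mathbf b-\boldsymbol\beta\|\le\|S(\mathbf b)\|\le C\|\mathbf b-\boldsymbol\beta\| .$$

Let $T_1=\sup_{\mathbf b}\|S_n(\mathbf b)-\bar S_n(\mathbf b)\|$. For $\xi>3/2$, $\mathbb ET_1\le C\epsilon$. For $\xi=3/2$, the uncontaminated responses have uniformly exponential tails, so
$$\mathbb ET_1\le C\epsilon(M+1)+Ce^{-cM^4}\le C\epsilon\log^{1/4}(1/\epsilon).$$

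Next let
$$T_2=\max_{\mathbf b\in\Theta_n}\Big(\|\bar S_n(\mathbf b)-S(\mathbf b)\|-\tfrac12c_1\|\mathbf b-\boldsymbol\beta\|\Big)_+ .$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E\|\bar S_n(\mathbf b)-S(\mathbf b)\|^{k+2}\le Cn^{-(k+2)/2}$. At most $C(j+1)^{k-1}$ grid points satisfy $j\le\sqrt n\,\|\mathbf b-\boldsymbol\beta\|<j+1$. For each of them, the positive part above has expectation at most $Cn^{-1/2}(j+1)^{-k-1}$. Summing over $j$ gives $\mathbb ET_2\le Cn^{-1/2}$.

Comparing $\widehat{\boldsymbol\beta}$ with the grid point nearest to $\boldsymbol\beta$ gives
$$\tfrac12c_1\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le\|S_n(\widehat{\boldsymbol\beta})\|+T_1+T_2\le2T_1+2T_2+Cn^{-1/2}.$$
Taking expectations proves both upper bounds. □

### Proof of the lower bounds in Theorem 3.1

Fix a unit vector $\mathbf v$. We first reduce the problem to mixtures.

**Lemma A.1.** *Let $P_0,P_1$ be laws of $(\delta y,\mathbf x,\delta)$ with parameters $\boldsymbol\beta_0$ and $\boldsymbol\beta_0+\Delta\mathbf v$, where $0<\Delta\le r$. Under each law, allow $u$ given $\mathbf x$ to have a mixture law $\int F_t\,\Pi_{\mathbf x}(dt)$, with $\Pi_{\mathbf x}$ a probability kernel on $\mathcal T$. If $\|P_1-P_0\|\le2\epsilon$, or if $\chi^2(P_1,P_0)\le1/(2n)$, then $R(n,\epsilon)\ge\Delta/4$.*

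*Proof.* In the first case, the two contamination neighbourhoods have a common element [9]. In the second, use the same $Q$ for both laws. The total variation distance between the two sample laws is then at most $\frac12(e^{1/2}-1)^{1/2}<1/2$. In either case, Le Cam's two-point bound shows that every estimator has risk at least $\Delta/4$ under one of the two contaminated mixture laws.

It remains to pass to functions $t(\cdot)$. By **A1**, the covariate space can be split into $N$ cells of equal probability. Attach independent uniform variables to the cells. Define $t(\mathbf x)$ as the quantile of $\Pi_{\mathbf x}$ at the variable of the cell containing $\mathbf x$. When the $n$ uncontaminated covariates fall in different cells, the sample has exactly the mixture law. This fails with probability at most $n^2/N$. Estimators may be taken to lie in $\Theta$, so the loss is bounded. Let $N\to\infty$. □

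*The bound $n^{-1/2}+\epsilon$ and part (c).* Take $q\equiv0$ and $u_*=y_*/\sup\exp(\mathbf x^T\boldsymbol\beta_0)$. The observation is then a randomized function of $\mathbf x$ and $\max(ye^{-\mathbf x^T\boldsymbol\beta_0},u_*)$.

Let $\bar F_t^\theta$ be the law of $\max(e^\theta u,u_*)$, and let $\Pi$ be uniform on $\mathcal T$. For bounded $g$ with $\int g\,d\Pi=0$ and small $\theta$, put
$$H_\theta=\int\bar F_t^\theta\,\{1-\theta g(t)\}\,\Pi(dt).$$
By (1) and (W2), on $(u_*,\infty)$ the density of $\bar F_t^\theta$ and its first two $\theta$-derivatives are at most $Ce^{-0.9at_1u}$. The density of $H_0$ is at least $ce^{-1.1at_1u}$. The mass at $u_*$ is smooth in $\theta$ and at least $e^{-t_2}$. Therefore, in $L^2(H_0)$,
$$\frac{dH_\theta}{dH_0}=1+\theta(\dot\ell-Tg)+O(\theta^2). \tag{16}$$
Here $\dot\ell$ has mean zero and does not depend on $g$, and $Tg$ is the density of $\int\bar F_t^0\,g(t)\,\Pi(dt)$ with respect to $H_0$.

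Suppose that $\|\dot\ell-Tg\|_{L^2(H_0)}\le\eta$. Use $H_0$ under $P_0$, and $H_\theta$ with $\theta=\Delta\mathbf x^T\mathbf v$ under $P_1$. For small $\Delta$, (16) gives
$$\|P_1-P_0\|^2\le\chi^2(P_1,P_0)\le4\eta^2L^2\Delta^2 .$$
Lemma A.1, with $\Delta=\max(n^{-1/2},\epsilon)/(4L\eta)$, yields
$$R(n,\epsilon)\ge\frac{\max(n^{-1/2},\epsilon)}{16L\eta} \tag{17}$$
for large $n$ and small $\epsilon$. Taking $g=0$ proves the lower bound of order $n^{-1/2}+\epsilon$ for every $\xi$.

Now let $\xi<3/2$, and let $\psi\in L^2(H_0)$ be orthogonal to every $Tg$. Then $\mathbb E_t\psi(\max(u,u_*))$ exists and is constant for almost every $t\in\mathcal T$. Theorem 2.2(b), applied to $\psi(\max(u,u_*))-\psi(u_*)$, shows that $\psi$ is constant. So the functions $Tg$ are dense in the mean-zero subspace of $L^2(H_0)$. Thus (17) is available for every $\eta>0$, which proves (c).

*The contamination term in (b).* Fix $t_0\in(t_1,t_2)$, and let $\dot F$ be the derivative of $F_{t_0}^\theta$ at $\theta=0$. On the signed measures that are absolutely continuous with respect to $F_{t_0}$, define the seminorm
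$$\mathcal N(\Lambda)=\inf_\nu\Big\{\Big\|\Lambda-\int F_t\,\nu(dt)\Big\|+\eta\|\nu\|\Big\},$$
where $\nu$ ranges over finitely supported signed measures on $\mathcal T$.

By the Hahn–Banach theorem, some linear functional dominated by $\mathcal N$ takes the value $\mathcal N(\dot F)$ at $\dot F$. It is represented by a function $\psi$ with $|\psi|\le1$ and $|\mathbb E_t\psi|\le\eta$ on $\mathcal T$. Hence, by Theorem 2.2(a),
$$\mathcal N(\dot F)=A_\psi(t_0)\le C\log^{-1/4}(1/\eta).$$
So there is $\nu$ such that
$$\Big\|\dot F-\int F_t\,\nu(dt)\Big\|\le C\log^{-1/4}(1/\eta),\qquad\|\nu\|\le C/\eta. \tag{18}$$
Since $\dot F$ has total mass zero, $|\nu(\mathcal T)|$ is at most the first norm in (18). After adjusting the mass of $\nu$ at $t_0$, we may therefore assume that $\nu(\mathcal T)=0$.

Take $\eta=\epsilon^{1/2}$ and $\Delta=c_2\,\epsilon\log^{1/4}(1/\epsilon)$. Let $\Pi_0$ be the sum of $L\Delta|\nu|$ and a point mass of size $1-L\Delta\|\nu\|$ at $t_0$. With $\theta=\Delta\mathbf x^T\mathbf v$, put $\Pi_{1,\mathbf x}=\Pi_0-\theta\nu$. Both are probability measures when $\epsilon$ is small. The two conditional laws of $ye^{-\mathbf x^T\boldsymbol\beta_0}$ differ by
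$$\int F_t^\theta\,d\Pi_{1,\mathbf x}-\int F_t\,d\Pi_0=\theta\Big\{\dot F-\int F_t\,\nu(dt)\Big\}+O\big(\Delta^2+\Delta^2\|\nu\|\big),$$
with the remainder measured in total variation.

By (18), the norm of this difference is at most $Cc_2\epsilon+C\epsilon^{3/2}\log^{1/2}(1/\epsilon)$. This is below $2\epsilon$ when $c_2$ and $\epsilon$ are small. The bound holds for complete data, and hence after applying any common missingness mechanism. Lemma A.1 gives $R(n,\epsilon)\ge\Delta/4$. □
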